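# The oligo-vertex property is undecidable in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set of matrices has the oligo-vertex property if the convex hull of the states reachable in $k$ steps of the associated switched linear system has polynomially many extreme points, uniformly in the initial state. Wu and He introduced this property because it makes their algorithm for optimal switching run in polynomial time. They gave several sufficient conditions for it and asked whether it can be tested. We show that it cannot, already for sets of boundedly many nonsingular $3\times3$ matrices with nonnegative integer entries. In fact, neither the property nor its failure is semi-decidable. The same holds for sets of positive doubly stochastic rational $4\times4$ matrices, and for pairs of positive doubly stochastic rational matrices in one fixed larger dimension.

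## 1 Introduction

A finite set $\Sigma$ of real $n\times n$ matrices defines the switched linear system

$$x(k+1)=T_kx(k),\qquad T_k\in\Sigma,\qquad x(0)=a .$$

Wu and He [12] studied how to choose the matrices so as to maximize a convex function of the final state. Let $P_k(\Sigma,a)$ be the convex hull of the possible values of $x(k)$. Their algorithm lists the extreme points of these polytopes one period after another. Its running time is therefore governed by the number $N_k(\Sigma,a)$ of extreme points, and in the worst case by $N_k(\Sigma)=\sup_a N_k(\Sigma,a)$.

**Definition 1** ([12]). The set $\Sigma$ has the *oligo-vertex property* if $N_k(\Sigma)=O(k^d)$ for some constant $d$.

Wu and He established the property in several cases, including commuting matrices, sets with at most one matrix of rank above one, and pairs of $2\times2$ binary matrices. Their third open question asks how far such criteria can go. Is there an easily checked necessary condition? Can the property be tested in finite time for rational matrices, and if so, is the test in P or NP?

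We show that from dimension three on, no checkable criterion is complete in either direction. Our starting point is the following observation.

**Example 1.** Let $g(x)=(x_1x_2x_3)^{1/3}$ and

$$E=\begin{bmatrix}3/4&1/4&0\\1/4&3/4&0\\0&0&1\end{bmatrix}.$$

For a positive vector $x$,

$$\frac{g(Ex)^3}{g(x)^3}=1+\frac{3(x_1-x_2)^2}{16x_1x_2}. \tag{1}$$

Thus $E$ tests whether $x_1=x_2$. A failed test increases $g$, and a successful one leaves $x$ intact.

With such tests we store a register in the ratios of the coordinates and penalize every incorrect step of a computation. The main difficulty is the upper bound on $N_k$. It must hold for every initial vector, including vectors that encode nothing, and it must account for the extreme points produced by incorrect computations.

### Our contributions

1. We prove that neither the oligo-vertex property nor its failure is semi-decidable for sets of boundedly many nonsingular $3\times3$ nonnegative integer matrices. This holds even if $N_k$ is promised to be either polynomially bounded or exponential.
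2. We extend the result to positive doubly stochastic rational matrices, both for sets in dimension four and for pairs in a fixed larger dimension. Stochastic matrices are the setting of the treatment design application in [12].
3. We give a way to bound $N_k$ for all initial vectors at once. After eighteen matrices are added to a suitable nonnegative $3\times3$ system, it suffices to count the products that are nearly minimal on some positive vector.

The bound on the number of matrices comes from a universal counter machine, and we do not optimize it. We make no claim about dimension two.

Section 2 discusses earlier work. Section 3 states the main theorem and derives its consequences. Section 4 reduces the count of extreme points to a count of nearly minimal products. Section 5 constructs and analyzes the matrices of a program, and Section 6 proves the main theorem. Section 7 lists open problems.

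## 2 Related Work

The closest earlier result is the NP-hardness of optimal switching for pairs of stochastic or binary matrices, with the dimension as part of the input [12]. It does not address the recognition of the oligo-vertex property, and we know of no published answer to that question.

Many other questions about matrix products are undecidable. Paterson [9] proved this for mortality of $3\times3$ integer matrices. Quartz, Shevchenko, De Sterck and Liu [10] recently reached dimension two, by encoding the configurations of a program as rational lines. Boundedness of all products is undecidable [3], also for nonnegative rational matrices of fixed size [2]. Rote [11] proved undecidability of threshold problems for probabilistic automata with as few as six states. In contrast, Jungers, Protasov and Blondel [7] decide in polynomial time whether the *norms* of products of nonnegative integer matrices grow polynomially or exponentially. Our theorem shows that the corresponding question for extreme points has no algorithm.

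Several ingredients below are borrowed. Encoding counters as exponents in one integer is due to Minsky [8], and computing with affine maps on residue classes is due to Conway [4]. Checking equalities between counters by comparing exponential weights goes back to Freivalds [5]. The function $g$ is an antinorm in the sense of Guglielmi and Protasov [6], and our distance between positive vectors is Hilbert's projective metric [1]. The reductions to stochastic matrices and to two matrices adapt standard devices, for which see [11].

## 3 Undecidability

### 3.1 Notations

Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the all-ones vector. The letter $\Pi$ always denotes a permutation matrix. A *monomial* matrix is a positive diagonal matrix times a permutation matrix. We call extreme points *vertices*.

A *word* over a set of matrices is a finite sequence of its members, called *letters*, listed in the order in which they are applied. We use the same symbol for a word $W$ and its product, and write $|W|$ for its length.

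A property is *semi-decidable* if some algorithm halts exactly on the inputs that have it. A set of integers is *r.e.-complete* if it is recursively enumerable and the halting problem many-one reduces to it. The complement of such a set is not semi-decidable.

### 3.2 The main theorem

**Theorem 1.** *There are constants $m,\alpha,d$, an r.e.-complete set $\mathcal H\subset\mathbb Z$, and an algorithm that constructs from each integer $e$ two sets $\Sigma_e$ and $\Sigma'_e$. Each consists of at most $m$ nonsingular $3\times3$ nonnegative integer matrices, and the following bounds hold for $k\ge1$.*

| | $e\notin\mathcal H$ | $e\in\mathcal H$ |
|---|---|---|
| $N_k(\Sigma_e)$ | $\le\alpha k^d$ | $\ge 2^{\lfloor k/\ell\rfloor}$ |
| $N_k(\Sigma'_e)$ | $\ge 2^k$ | $O(k^{d'})$ |

*Here $\ell$, $d'$ and the implied constant depend on $e$. Both sets contain a positive multiple of the identity, and the lower bounds hold at a positive initial vector.*

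The proof occupies Sections 4–6. We first record its consequences.

**Corollary 1.** *Neither the oligo-vertex property nor its failure is semi-decidable in any of the following classes:*

1. *sets of at most $m$ nonsingular nonnegative integer $n\times n$ matrices, for any fixed $n\ge3$;*
2. *sets of at most $m$ positive doubly stochastic rational $n\times n$ matrices, for any fixed $n\ge4$;*
3. *pairs of positive doubly stochastic rational matrices of a certain fixed dimension.*

*Proof.* We have $e\notin\mathcal H$ if and only if $\Sigma_e$ has the property, and if and only if $\Sigma_e'$ lacks it. This proves Part 1 for $n=3$. Adding an identity block to every matrix does not change $N_k$, which gives larger $n$.

For Part 2, replace each $(n-1)\times(n-1)$ matrix $A$ by the $n\times n$ matrix that fixes $\mathbf 1$ and acts as $\eta A$ on $\mathbf 1^\perp$, in a fixed rational basis. For small rational $\eta>0$ these matrices are positive and doubly stochastic. The new polytopes are affine copies of the old ones, so $N_k$ is unchanged.

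For Part 3 it now suffices to pass to a rational pair of fixed dimension. Rescale one of the sets in Theorem 1 and list it, possibly with repetitions, as $\Sigma=\{A_1,\dots,A_m\}$ with $A_1=I$. Put $L=m+4$ and consider the binary code words

$$c_i=0^i\,1\,0^{m+1-i}\,11,\qquad i=1,\dots,m,$$

of length $L$. Two occurrences of code words in a string never overlap.

Take one copy of $\mathbb R^3$ for each string $s\in\{0,1\}^L$. For a bit $y$, let $B_y$ map copy $s$ to copy $s'$, where $s'$ is obtained by deleting the first bit of $s$ and appending $y$. It acts as $A_i$ if $s'=c_i$, and as $I$ if $s'$ is not a code word.

A string of length $k\ge6L$ can be cut as $y'y''y'''$, with $L\le|y'|,|y'''|<2L$, without splitting a code word. After $y'$ the state lies in one copy and depends only on $y'$ and the initial vector. The string $y''$ then applies a word of length $t=\lfloor|y''|/L\rfloor$ over $\Sigma$, padded with $I$ if necessary. Every such word can be realized with the same $y'$ and $y'''$: use $t$ code words and put the spare zeros after the first. Finally, $y'''$ applies a linear map that depends only on $y'''$. The reachable set is thus a union of boundedly many linear images of reachable sets of $\Sigma$. Hence

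$$N_k(\{B_0,B_1\})\le C\max_{t\le k}N_t(\Sigma)$$

for a constant $C$.

Conversely, start from a positive vector $a$ in copy $c_1$. All reachable states are nonnegative and lie in a single copy, so those that end in copy $c_1$ span a face. For $k\ge L$ this face is $P_{\lfloor k/L\rfloor-1}(\Sigma,a)$. The pair therefore inherits both the polynomial and the exponential bounds. ∎

**Remark 1.** Consider any recursively enumerable list of checkable sufficient conditions for the property. By Corollary 1, some $3\times3$ integer system has the property and satisfies none of them. Likewise, for any such list of necessary conditions, some system lacks the property and satisfies all of them.

## 4 Efficient Words

Let $\Gamma$ be a finite set of $3\times3$ matrices, each a sum of monomial matrices. Such matrices map positive vectors to positive vectors. Every positive matrix is such a sum.

**Definition 2.** A word $W$ over $\Gamma$ is *efficient from* $x>0$ if no word $W'$ over $\Gamma$ with $|W'|\le|W|$ satisfies $3W'x\le Wx$. Let $M_k(\Gamma)$ be the number of products, up to positive scalar multiples, of words of length at most $k$ that are efficient from some positive vector.

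A consecutive subword of an efficient word is efficient from the vector to which it is applied.

**Proposition 1.** *Suppose that $\Gamma$ is rational and contains $I$ and all six matrices $8\Pi$. One can compute a set $\mathcal B$ of eighteen rational monomial matrices, each at least $24\Pi$ for some $\Pi$, such that*

$$N_k(\Gamma\cup\mathcal B)\le 2M_k(\Gamma)+6(k+1)^2 .$$

*Proof.* Write each letter of $\Gamma$ as a sum of rational monomial matrices. Let $\Theta_i$ be the diagonal matrix with $C_1$ in position $i$ and $1$ elsewhere, and put

$$\mathcal B=\{C_2\Theta_i\Pi : i=1,2,3,\ \Pi\text{ a permutation matrix}\}.$$

The cone generated by $\Theta_1,\Theta_2,\Theta_3$ contains $\operatorname{diag}(d_1,d_2,d_3)$ whenever each $d_i\ge(d_1+d_2+d_3)/(C_1+2)>0$. We may thus choose an integer $C_1>1$, and then an integer $C_2\ge24$, with the following properties.

- **(B1)** If $G$ is a monomial summand of a letter of $\Gamma$ and $D$ is diagonal with entries in $[1,3]$, then $DG$ lies in the cone generated by $\mathcal B$.
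- **(B2)** Each letter of $\Gamma$ is a nonnegative combination of $\mathcal B$ whose coefficients sum to less than $1$.

Words of length $k$ over $\mathcal B$ have at most $6(k+1)^2$ different products. It remains to count the other vertices.

A sufficiently small perturbation of $a$ does not decrease the number of vertices, so assume that $a$ has no zero entry. Let $Wa$ be a vertex, where $W$ contains a letter of $\Gamma$. Choose $c$ with no zero entry such that $Wa$ minimizes $c^\top x$ over $P_k(\Gamma\cup\mathcal B,a)$. If $c^\top Wa<0$, then expanding that letter by (B2) gives a word with a smaller value. Hence

$$c^\top W'a\ge c^\top Wa\ge0\qquad\text{for every word $W'$ of length $k$.} \tag{2}$$

Expand all letters of $W$ into their monomial summands, so that $W$ becomes a sum of monomial matrices $G$. Let $D$ be diagonal with entries in $[1,3]$. In the product $DG$ we can move $D$, with its entries permuted, to the position of a letter of $\Gamma$. By (B1), $DG$ is then a nonnegative combination of words of length $k$, so $c^\top DGa\ge0$ by (2).

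Let $s_+$ and $s_-$ be the sums of the absolute values of the positive and negative terms among the three numbers $c_i(Ga)_i$. Taking $D$ equal to $3$ at the negative terms and $1$ elsewhere gives $s_+\ge3s_-$. Writing $|c|$ and $|a|$ for entrywise absolute values, we obtain

$$|c|^\top G|a|=s_++s_-\le2(s_+-s_-)=2c^\top Ga .$$

Summing over $G$ and using (2) yields

$$0<|c|^\top W|a|\le 2c^\top Wa\le2c^\top W'a\le2|c|^\top W'|a|$$

for every $W'$ of length $k$. No such $W'$ can satisfy $3W'|a|\le W|a|$.

In particular, $W$ contains no letter of $\mathcal B$, since that letter could be replaced by some $8\Pi$. Because shorter words can be padded with $I$, the word $W$ is efficient from $|a|$. Each ray from the origin contains at most two vertices, and the bound follows. ∎

**Remark 2.** By (B2), every matrix of $\Gamma\cup\mathcal B$ has $\infty$-norm at most $C_1C_2$, which is the spectral radius of $C_2\Theta_1$. So the joint spectral radius is attained by a single matrix. The sets in Theorem 1 are multiples of sets of this form, and therefore all have the finiteness property. Undecidability persists when that property is promised.

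## 5 The Matrices of a Program

### 5.1 Programs

Put $(\mu_1,\mu_2,\mu_3)=(1,2,-3)$. A *program* has finitely many states and one integer register. A *configuration* is a pair $(q,v)$ of a state and a register value.

The program has finitely many *instructions* $(q,i,r;q',j,r')$, with $i,j\in\{1,2,3\}$ and $r,r'\in\mathbb Z$. Such an instruction performs

$$(q,\ r+\mu_it)\longmapsto(q',\ r'+\mu_jt),\qquad t\in\mathbb Z .$$

We say that it leaves $q$ with index $i$ and enters $q'$ with index $j$. We require three conditions.

- **(P1)** At most one instruction applies to each configuration.
- **(P2)** Every instruction has $q\ne q'$ and $i\ne j$.
- **(P3)** All instructions entering a given state do so with a common index. All instructions leaving it do so with a common index. These two indices differ.

**Lemma 1.** *There is a program with states $q_0$ and $q_*$, where no instruction leaves $q_*$, such that*

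$$\mathcal H=\{e\in\mathbb Z:(q_0,e)\text{ leads to }(q_*,1)\}$$

*is r.e.-complete.*

*Proof.* By Minsky's theorem [8], there is a two-counter machine whose halting problem, as a function of the initial counters, is r.e.-complete. Its commands increment a counter, or test a counter and decrement it if it is nonzero. We may assume that it clears both counters before halting and that no command jumps to itself. Store the counters $n_2,n_3$ as $v=\mu_2^{n_2}\mu_3^{n_3}$.

Let $\{i,i'\}=\{2,3\}$. To *divide* by $\mu_i$, use the instructions $r+\mu_it\mapsto t$ for $0\le r<|\mu_i|$. They have indices $(i,1)$, and the next state may depend on $r$.

To *multiply*, that is, to perform $v\mapsto\mu_iv+r$, write $v=s+\mu_{i'}t$ with $0\le s<|\mu_{i'}|$ and use four instructions:

$$s+\mu_{i'}t\ \mapsto\ \mu_it\ \mapsto\ \mu_i^2t\ \mapsto\ \mu_{i'}\mu_i^2t\ \mapsto\ \mu_{i'}\mu_it+(\mu_is+r).$$

Their indices are $(i',i)$, $(1,i)$, $(1,i')$ and $(i,1)$. The three intermediate states are new and remember $s$.

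An increment is a multiplication with $r=0$. A test is a division, followed by the multiplication that restores $v$ if the remainder is nonzero. Each operation begins with index $2$ or $3$ and ends with index $1$, so (P1)–(P3) hold. ∎

We fix this program from now on.

### 5.2 The matrices

Let $V=\{p\in\mathbb R^3:p_1+p_2+p_3=0\}$, and define

$$w_1=(-2,1,1),\qquad w_2=(1,-2,1),\qquad w_3=(1,1,-2),$$

$$\lambda_1(p)=\frac{p_2-p_3}3,\qquad\lambda_2(p)=\frac{p_3-p_1}3,\qquad\lambda_3(p)=\frac{p_1-p_2}3 .$$

Then $\lambda_i(w_i)=0$ and $\lambda_i(w_j)=\pm1$ for $i\ne j$. We use the norm $\|p\|=\max_i|\lambda_i(p)|$ on $V$. The largest coordinate of $p$ is at least $\|p\|$.

Each $\lambda_i$ is integer-valued on the lattice $\Lambda=\mathbb Zw_1+\mathbb Zw_2$. The homomorphism $\nu:\Lambda\to\mathbb Z$ with $\nu(w_i)=\mu_i$ has kernel $\mathbb Zh$, where $h=2w_1-w_2$.

Add one auxiliary state $f$, and give every state $q$ a rational offset $o_q\in V$, with $o_f=0$. Put

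$$\delta_i(q,q')=|\lambda_i(o_q-o_{q'})| .$$

We choose the offsets so that, as $i$ and the unordered pair of distinct states vary, these numbers are pairwise distinct and lie in $(0,1/2)$. This only requires small offsets that avoid finitely many hyperplanes. Fix $\varepsilon>0$ so that these numbers and $0$ are at mutual distance at least $4\varepsilon$. In particular, $\varepsilon<1/8$.

Fix $b=2^N$, where $N$ is a common denominator of the coordinates of the offsets and $b^\varepsilon\ge24$. Put

$$D(p)=\operatorname{diag}(b^{p_1},b^{p_2},b^{p_3}).$$

Every positive vector can be written uniquely as $x=g(x)D(p)\mathbf 1$ with $p\in V$, and we call $p=p(x)$ its *position*. A nonnegative matrix without a zero row does not increase $\|p(x)-p(y)\|$, because it preserves inequalities of the form $c_1y\le x\le c_2y$.

For a program state $q$, a point $p\in o_q+\Lambda$ *represents* the configuration $(q,\nu(p-o_q))$.

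Let $\Pi_i$ be the cyclic permutation matrix with $\Pi_iw_3=w_i$. A *test* is a matrix

$$T=D(\gamma)\,\Pi_jE\,\Pi_i^{-1}D(-\beta),\qquad\beta,\gamma\in V .$$

Since $E$ commutes with $D(tw_3)$, for every real $t$ we have

$$T\,D(\beta+tw_i)=D(\gamma+tw_j)\,\Pi_jE\,\Pi_i^{-1}. \tag{3}$$

The set $\Gamma_0$ consists of the following nonsingular rational matrices.

- The matrices $I$, $H=D(h)$ and $H^{-1}$, and the six matrices $8\Pi$.
- For each instruction $(q,i,r;q',j,r')$, the test with these indices and with $\beta=o_q+rw_1$, $\gamma=o_{q'}+r'w_1$.
- The *fast* tests $D(sw_3)E$, for integers $|s|\le R$. They have $i=j=3$, $\beta=0$ and $\gamma=sw_3$, and we regard them as leaving and entering the state $f$.

The letters of the first two kinds are called *slow*. We choose the integer $R\ge1$ so large that every slow letter is at least $4b^{1-R}\Pi$ for some $\Pi$. The fast tests play no part in computations. They provide the shortcuts used in Lemma 3.

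A step from a positive vector $x$ is a *fault* if its letter is some $8\Pi$, or if its letter is a test and $|\lambda_i(p(x)-\beta)|\ge\varepsilon$.

By (1), no letter of $\Gamma_0$ decreases $g$. At a faulty test, $E$ is applied to a vector whose first two entries have ratio at least $b^{3\varepsilon}$, so $g^3$ is multiplied by at least $b^{3\varepsilon}/16$. Hence **every fault multiplies $g$ by at least $8$**.

**Proposition 2.** *Let $p$ and $p'$ represent configurations. For a word $W$ over $\Gamma_0$, put $X=D(-p')WD(p)$. Then either $\mathbf 1^\top X\mathbf 1\ge24$, or $W$ is* exact *in the following sense. Its tests are the instructions of a computation from the first configuration to the second, and $X$ is the product of their matrices $\Pi_jE\Pi_i^{-1}$. In the exact case $X$ is nonsingular and doubly stochastic. An exact word exists if and only if the first configuration leads to the second.*

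*Proof.* Apply $W$ to $D(p)\mathbf 1$. If a fault occurs, then $\mathbf 1^\top X\mathbf 1\ge3g(X\mathbf 1)\ge24$. Suppose that none occurs.

We claim that the current vector is always $D(\bar p)\mathbf 1$, where $\bar p$ represents a configuration $(q,v)$. The letters $I$ and $H^{\pm1}$ do not change this configuration. For a test leaving another state $\tilde q$, the number $\lambda_i(\bar p-\beta)$ is at distance $\delta_i(q,\tilde q)>\varepsilon$ from $\mathbb Z$, so the step would be a fault.

For a test leaving $q$, this number is an integer, and must therefore be $0$. Then $\bar p=\beta+tw_i$ with $t\in\mathbb Z$, so $v=r+\mu_it$. By (3), the test carries out its instruction. This proves the claim.

If the final position is $p'$, repeated use of (3) gives the stated form of $X$. Otherwise it is at distance at least $\varepsilon$ from $p'$, and some entry of $X\mathbf 1$ is at least $b^\varepsilon\ge24$.

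Finally, two points representing the same configuration differ by a multiple of $h$. Every computation can therefore be realized by inserting powers of $H$ before, between and after its instructions. ∎

### 5.3 The number of efficient products

**Proposition 3.** *The number $M_k(\Gamma_0)$ is bounded by a polynomial in $k$.*

We deduce this from two lemmas. The first counts words without faults, starting from arbitrary positive vectors. The second limits the role of faults in efficient words. All constants in this subsection depend only on $\Gamma_0$.

**Lemma 2.** *The words of length at most $k$ that have no fault from some positive vector have $O(k^6)$ different products.*

*Proof.* Such a product has the form

$$H^{m_L}T_LH^{m_{L-1}}\cdots H^{m_1}T_1H^{m_0},\qquad L\le k,\quad|m_n|\le k,$$

where the $T_n$ are tests. The case $L\le2$ is immediate, so let $L\ge3$. Denote the data of $T_n$ by $q_n,i_n,\beta_n$ and $q_n',j_n,\gamma_n$.

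Since $T_n$ is not a fault, its input position is within distance less than $\varepsilon$ of $\beta_n+t_nw_{i_n}$ for some real $t_n$. By (3) and nonexpansiveness, the same holds for its output position and $\gamma_n+t_nw_{j_n}$. Thus, for $1\le n<L$,

$$\|\gamma_n+t_nw_{j_n}+m_nh-\beta_{n+1}-t_{n+1}w_{i_{n+1}}\|<2\varepsilon. \tag{4}$$

Write $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$. We apply $\lambda_{j_n}$ and $\lambda_{i_{n+1}}$ to (4) and distinguish two cases.

*Case 1: $j_n=i_{n+1}$.* Then $\delta_{j_n}(q'_n,q_{n+1})<2\varepsilon$, so $q_n'=q_{n+1}$. By (P3), this state is $f$ and both tests are fast. As $\lambda_3(h)=-3$, inequality (4) gives $m_n=0$.

*Case 2: $j_n\ne i_{n+1}$.* Then

$$\big|\langle t_n\rangle-\delta_{i_{n+1}}(q_n',q_{n+1})\big|<2\varepsilon,\qquad\big|\langle t_{n+1}\rangle-\delta_{j_n}(q_n',q_{n+1})\big|<2\varepsilon .$$

Suppose that $1<n<L$ and that $T_n$ is an instruction. Case 2 applies on both sides of it and gives two estimates of $\langle t_n\rangle$. By the choice of $\varepsilon$,

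$$\delta_{j_{n-1}}(q'_{n-1},q_n)=\delta_{i_{n+1}}(q'_n,q_{n+1}).$$

If this number were nonzero, we would have $j_{n-1}=i_{n+1}$ and $\{q'_{n-1},q_n\}=\{q'_n,q_{n+1}\}$. Since $q_n\ne q_n'$, this would force $q'_{n-1}=q'_n$ and $q_{n+1}=q_n$. Condition (P3) would then give $j_n=j_{n-1}=i_{n+1}=i_n$, contrary to (P2).

So the number is zero. The states match on both sides of $T_n$, both of its neighbors are instructions, and $t_n$ is within $2\varepsilon$ of an integer $\bar t_n$.

It follows that $T_2,\dots,T_{L-1}$ are either all fast or all instructions. If they are all fast, the product from $T_2$ to $T_{L-1}$ is $D(\tau w_3)E^{L-2}$ with an integer $|\tau|\le Rk$. This leaves $O(k^2)$ possibilities.

If they are all instructions, replace $t_n,t_{n+1}$ by $\bar t_n,\bar t_{n+1}$ in (4), for $2\le n\le L-2$. The resulting vector lies in $\Lambda$ and has norm less than $6\varepsilon<1$, so it vanishes. Thus $T_2,\dots,T_{L-1}$ are consecutive steps of a computation. By (P1), these tests and the exponents $m_2,\dots,m_{L-2}$ are determined by $T_2$, $\bar t_2$ and $L$. Applying $\lambda_{i_3}$ to (4) with $n=2$ gives $|\bar t_2|=O(k)$. Again there are $O(k^2)$ possibilities.

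The remaining data $T_1,T_L,m_0,m_1,m_{L-1},m_L$ contribute a factor $O(k^4)$. ∎

**Lemma 3.** *There is a constant $\kappa_0$ such that every efficient word over $\Gamma_0$ splits into at most $\kappa_0$ consecutive pieces. Each piece is a single letter, a word without tests, or a word without faults.*

*Proof.* For a positive vector $x$, let $u(x)$ be its median entry and put $z(x)=g(x)^3/u(x)^2$. Then $\min x\le z(x)\le\max x$.

Call $x$ an *output* if it is the image of a positive vector under a test of $\Gamma_0$. The first two entries of $Ey$ have ratio at most $3$ for every $y>0$, so two entries of any output have bounded ratio. Hence there is a constant $C$ such that every output $x$ satisfies

$$C^{-1}x\le\Pi\,\big(u(x),u(x),z(x)\big)^\top\le Cx \tag{5}$$

for some $\Pi$.

*Step 1: how quickly entries can decrease.* Suppose that a word of length $\ell$ with $\sigma$ slow letters takes $x$ to $x'$. Then

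$$\frac{u(x')}{u(x)}\ge\tfrac14b^{\sigma-R\ell},\qquad\frac{\min x'}{\min x}\ge\tfrac14b^{\sigma-2R\ell},\qquad\frac{\max x'}{\max x}\ge\tfrac14b^{\sigma-2R\ell}. \tag{6}$$

Indeed, a slow letter multiplies the minimum, median and maximum by at least $4b^{1-R}$. A maximal run of $\ell'$ fast letters equals $D(\tau w_3)E^{\ell'}$ with $|\tau|\le R\ell'$. It takes a vector $y$ to a vector that is at least

$$\tfrac14\big(b^\tau\max(y_1,y_2),\ b^\tau\max(y_1,y_2),\ b^{-2\tau}y_3\big)^\top .$$

So it multiplies the median by at least $\frac14b^{-R\ell'}$, and the minimum and maximum by at least $\frac14b^{-2R\ell'}$. There are at most $\sigma+1$ such runs, which proves (6).

*Step 2: a shortcut.* Let an efficient word take an output $x$ to an output $x'$, and suppose that

$$z(x)\le u(x)\qquad\text{or}\qquad z(x')\ge u(x'). \tag{7}$$

We show that its number $\kappa$ of faults is bounded by a constant. Let $\ell$ and $\sigma$ be as in Step 1. A fast letter that follows another fast letter is never a fault, because the first two entries of its input have ratio at most $3$. Therefore $\kappa\le2\sigma+1$.

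Put $U=\log_b(u(x')/u(x))$ and $Z=\log_b(z(x')/z(x))$. In the first case of (7), inequality (5) gives $z(x)\le C\min x$, while $z(x')\ge\min x'$. In the second case, it gives $z(x')\ge C^{-1}\max x'$, while $z(x)\le\max x$. In either case, (6) and the growth of $g$ at faults yield

$$U\ge\sigma-R\ell-O(1),\qquad Z\ge\sigma-2R\ell-O(1),\qquad2U+Z\ge3\kappa\log_b8 .$$

Choose $C'$ with $b^{C'}\ge192C^2$, and consider the interval

$$\big[(C'-Z)/2,\ U-C'\big].$$

If $\kappa$ exceeds a suitable constant, then $\ell\ge2$ and this interval has length at least $1$. Moreover, its right end is at least $-R(\ell-2)$ and its left end is at most $R(\ell-2)$. It then contains an integer $\tau$ with $|\tau|\le R(\ell-2)$.

Let $\Pi$ and $\Pi'$ be the permutations in (5) for $x$ and $x'$. Form a word $W'$ of length $\ell$ from $8\Pi^{-1}$, then $\ell-2$ fast letters whose parameters sum to $\tau$, then $8\Pi'$. Since $E$ fixes every vector $(u,u,z)^\top$,

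$$W'x\le64C\,\Pi'\big(b^\tau u(x),\,b^\tau u(x),\,b^{-2\tau}z(x)\big)^\top\le64C^2b^{-C'}x'\le\tfrac13x' .$$

This contradicts efficiency, so $\kappa$ is bounded.

*Step 3: the decomposition.* Take an efficient word, and list the outputs of its tests in order. Split this list just before its first member with $z\le u$, if there is one. The first and last members of each nonempty part satisfy (7). By Step 2, the subword joining them has boundedly many faults, and we cut it at each fault. What remains outside these two subwords is at most two tests and three words without tests. ∎

*Proof of Proposition 3.* Up to a scalar, a word of length at most $k$ without tests equals $D(p)\Pi$ with $p\in\Lambda$ and $\|p\|\le3k$. There are $O(k^2)$ such matrices. Lemmas 2 and 3 now give $M_k(\Gamma_0)=O(k^{6\kappa_0})$. ∎

## 6 The Two Families

### 6.1 Doubling the number of vertices

A computation will deform a face of the polytope by a linear map that we do not know in advance. We therefore need matrices that double the number of edges of an *arbitrary* polygon in the triangle

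$$\Delta=\{x\ge0:\mathbf 1^\top x=3\}.$$

**Lemma 4.** *There are nonsingular rational matrices $S_1,\dots,S_8$, with column sums $1$ and entries in $[1/6,2/3]$, that have the following property. For $Q\subseteq\Delta$ put $Q^+=\operatorname{conv}\bigcup_iS_iQ$. If $Q$ is a point, then $Q^+$ is an octagon. If $Q$ is a convex polygon, then $Q^+$ has at least twice as many edges. In both cases $\mathbf 1\in Q^+\subseteq\Delta$.*

*Proof.* Identify the plane of $\Delta$ with $\mathbb R^2$ by a rational affine map that sends $\mathbf 1$ to $0$. Let $\xi_1,\dots,\xi_8$ be the vertices of a rational convex octagon with $0$ in its interior.

Let $\mathcal C_i$ be the closed cone spanned by two independent rational vectors interior to the normal cone at $\xi_i$. Choose a nonsingular rational matrix $L_i$ such that $L_i^\top\mathcal C_i$ is a closed coordinate quadrant, using each quadrant twice. Define

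$$S_i\xi=\eta(\xi_i+\eta L_i\xi),$$

and extend this affine map linearly to $\mathbb R^3$. The resulting matrix is nonsingular, has column sums $1$, and has entries $1/3+O(\eta)$.

For small rational $\eta>0$ the entries are as required, and any eight points chosen from $S_1\Delta,\dots,S_8\Delta$ have $0$ in their convex hull. Moreover, every nonzero $c\in\mathcal C_i$ is strictly larger throughout $S_i\Delta$ than on any other $S_j\Delta$.

The face of $Q^+$ in such a direction $c$ is therefore the image under $S_i$ of the face of $Q$ in direction $L_i^\top c$. If $Q$ is a point, this gives eight vertices. If $Q$ is a polygon, each of its outer edge normals lies in some quadrant, and so yields edge normals of $Q^+$ in two of the cones $\mathcal C_i$. These cones meet only at $0$, so all the resulting normals are distinct. ∎

### 6.2 Proof of Theorem 1

The points $p_e=o_{q_0}+ew_1$ and $p_*=o_{q_*}+w_1$ represent $(q_0,e)$ and $(q_*,1)$. Define the positive matrices

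$$Z_i=\tfrac12D(p_e)S_iD(-p_*),\qquad Y_i=D(p_*)S_iD(-p_*),$$

and the sets

$$\Gamma_e=\Gamma_0\cup\{Z_1,\dots,Z_8\},\qquad\Gamma'_e=\Gamma_0\cup\{Z_1\}\cup\{Y_1,\dots,Y_8\}.$$

Let $\Sigma_e$ and $\Sigma'_e$ be obtained from these sets by adding the matrices of Proposition 1. Multiplying each set by a common denominator makes it integral without changing $N_k$, so we work with the rational versions. Each has at most $m=|\Gamma_0|+27$ members, all nonsingular and nonnegative.

Put $\varphi(x)=\frac13\mathbf 1^\top D(-p_*)x$. Every positive letter has the form $A=\theta D(p)S_iD(-p_*)$, where $(\theta,p)$ is $(\frac12,p_e)$ or $(1,p_*)$. By Lemma 4, for $x>0$,

$$\tfrac12\theta\varphi(x)D(p)\mathbf 1\le Ax\le2\theta\varphi(x)D(p)\mathbf 1 . \tag{8}$$

This gives the following rule.

> **(R)** If $|W'|\le|W|$ and $\varphi(Wx)\ge12\varphi(W'x)$, then $W$ followed by a positive letter is not efficient from $x$.

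A *block* is a positive letter followed by a possibly empty word over $\Gamma_0$. Call the block *exact* if that word is exact from $p$ to $p_*$. By Proposition 2 and (8):

- An exact block multiplies $\varphi$ by exactly $\theta$.
- Any other block multiplies $\varphi$ by at least $4\theta\ge2$.

Every word over $\Gamma_e$ or $\Gamma_e'$ consists of an initial word over $\Gamma_0$ followed by blocks. Since no instruction leaves $q_*$, every exact word from $p_*$ to $p_*$ has product $I$.

An exact block beginning with some $Z_i$ exists if and only if $e\in\mathcal H$. In that case, let $\ell$ be the least length of such a block. The computation from $(q_0,e)$ is unique, so all exact words from $p_e$ to $p_*$ have the same matrix $X$ in Proposition 2.

For the lower bounds we start from $a=D(p_*)\mathbf 1$ and examine the face of $P_k$ on which $\varphi$ is smallest. A minimizing word contains no letter of $\mathcal B$, since replacing that letter by a suitable $8\Pi$ would decrease $\varphi$. The initial word gives $\varphi=1$ if it is exact from $p_*$ to $p_*$, and $\varphi\ge8$ otherwise.

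**The set $\Sigma_e$ for $e\notin\mathcal H$.** Every block at least doubles $\varphi$. Comparing four consecutive blocks with the empty word, rule (R) shows that an efficient word has at most four positive letters. Hence

$$M_k(\Gamma_e)\le\sum_{j=0}^48^jM_k(\Gamma_0)^{j+1}.$$

Propositions 1 and 3 give $N_k(\Sigma_e)\le\alpha k^d$, with $\alpha$ and $d$ independent of $e$.

**The set $\Sigma_e$ for $e\in\mathcal H$.** Put $s=\lfloor k/\ell\rfloor$. The minimum of $\varphi$ is $2^{-s}$. It is attained precisely by the words that consist of an exact initial word and $s$ exact blocks. Since we can pad with $I$, every choice of the $s$ letters $Z_i$ is possible. The minimizing face is thus $2^{-s}D(p_*)Q_s$, where

$$Q_0=\{\mathbf 1\},\qquad Q_{j+1}=XQ_j^+ .$$

The matrix $X$ is nonsingular and doubly stochastic, so it maps $\Delta$ into itself and preserves the number of edges. By Lemma 4, the face has at least $2^s$ vertices.

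**The set $\Sigma'_e$ for $e\notin\mathcal H$.** No block decreases $\varphi$, and only the exact blocks beginning with some $Y_i$ preserve it. The minimum is $1$. The minimizing face is $D(p_*)Q_k$, where $Q_k$ is now the convex hull of the points $S_{i_j}\cdots S_{i_1}\mathbf 1$ with $0\le j\le k$. By Lemma 4,

$$Q_{k+1}=\operatorname{conv}(\{\mathbf 1\}\cup Q_k^+)=Q_k^+ ,$$

so this face has at least $2^k$ vertices.

**The set $\Sigma_e'$ for $e\in\mathcal H$.** Call a block *good* if it is exact and begins with $Z_1$. All good blocks have the same product and halve $\varphi$. No other block decreases $\varphi$.

Consider an efficient word that contains a positive letter. Let $W$ be the concatenation of all its blocks except the last, and suppose that $s$ of them are good. Then $W$ multiplies $\varphi$ by at least $2^{-s}$. Comparing $W$ with $\lfloor|W|/\ell\rfloor$ shortest good blocks, rule (R) gives

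$$s\ge\lfloor|W|/\ell\rfloor-3 .$$

The blocks of $W$ that are not good therefore have total length less than $4\ell$. So the product $W$ consists of at most $4\ell$ powers of one fixed matrix, separated by single letters. There are $O(k^{4\ell})$ such products.

The rest of the word consists of one positive letter and two efficient words over $\Gamma_0$. Including the words with no positive letter, we obtain

$$M_k(\Gamma'_e)=O\big(k^{4\ell}M_k(\Gamma_0)^2\big).$$

Propositions 1 and 3 show that $N_k(\Sigma'_e)$ is polynomially bounded. This completes the proof of Theorem 1. ∎

## 7 Open Problems and Conclusions

There is no finite-time test for the oligo-vertex property of rational matrices in any dimension $n\ge3$, which answers the decidability question of [12] in the negative. Further sufficient conditions in the style of [12] can be found, but no effective list of them can be exhaustive, even for nonsingular $3\times3$ nonnegative integer matrices. Our argument leaves the following questions open.

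1. Is the property decidable for rational $2\times2$ matrices? A positive answer to the first question of [12] would make this problem trivial, and would show that dimension three in Theorem 1 is optimal.
2. Is the property decidable for *pairs* of rational $3\times3$ matrices, or for sets of strictly positive ones? Our construction uses many matrices, and it needs diagonal ones to store an unbounded register.
3. The number $N_k(\Sigma)$ is computable for rational $\Sigma$ by the decidability of the theory of real closed fields. The property therefore lies in the class $\Sigma^0_2$ of the arithmetical hierarchy, and Theorem 1 places it outside $\Sigma^0_1\cup\Pi^0_1$. Is it $\Sigma^0_2$-complete in dimension three?
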